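# Learning Generic Fourier-Sparse Set Functions with an Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Wendler et al. (2021) showed that a set function on $n$ elements with $k$ non-zero coefficients in a non-orthogonal Fourier basis can be learned from $nk-k\log_2k+k$ queries, provided the coefficients avoid a null set. We determine the exact query complexity $Q(n,k)$ of this almost-everywhere problem. It is always at most $n+1+\binom{k-1}{2}$, with equality for $k\le n+1$, and we find its order of magnitude for all $n$ and $k$. A deterministic algorithm attains the optimum with $O(nk+k^6\log 2k)$ exact arithmetic operations. For generic functions of degree at most $d$, a randomized algorithm needs only $O(kd+d\log(2n/d))$ queries. The best previous bound for general $d$, due to Erginbas et al. (2026), is $O(kd\log(2n/d))$.

## 1 Introduction

Coverage functions, weighted hypergraphs and many preference models are set functions with few non-zero coefficients in a non-orthogonal Fourier basis. Evaluations of such functions can be expensive, so one wants to recover the coefficients from as few queries as possible.

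The algorithm SSFT of Wendler et al. (2021) processes the $n$ elements one at a time and spends up to $k$ queries on each. It succeeds unless the coefficients lie on one of finitely many hyperplanes. FASMT (Erginbas et al. 2026) replaces the factor $n$ by $d\log(2n/d)$ when all frequencies have at most $d$ elements. Without a degree bound, $O(nk)$ has remained the best guarantee that we know of.

Both algorithms use general position only to recognize sums that are empty. However, generic query values also reveal all linear dependencies among the queries, and lattice reduction finds these dependencies efficiently. Many answers can therefore be deduced without asking.

**Contributions.**

1. We give a deterministic algorithm, RSFT, that uses at most $Q(n,k)\le n+1+\binom{k-1}{2}$ queries. Like SSFT, it handles every support, does not know $k$, and fails only on a finite union of hyperplanes (Theorem 2).
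2. We prove that no algorithm that is correct almost everywhere can lower $Q(n,k)$ by even one query, and we evaluate $Q(n,k)$ (Theorems 3 and 4).
3. If $k$ is known, the saving costs no generality. A variant, RSFT+, is correct on the entire class covered by SSFT, never uses more queries than SSFT there, and uses at most $Q(n,k)$ almost everywhere (Theorem 5).
4. For generic functions of degree $d$, we reduce $O(kd\log(2n/d))$ to $O(kd+d\log(2n/d))$ (Theorem 6).

| Regime | Previous bound | This paper |
|---|---|---|
| $k\le n+1$ | $nk-k\log_2k+k$ | exactly $n+1+\binom{k-1}{2}$ |
| $k\approx n^{3/2}$ | $O(n^{5/2})$ | $\Theta(n^{9/4})$ |
| $k\approx 2^{\gamma n}$, fixed $0<\gamma<1$ | $O(nk)$ | $\Theta(k)$ |
| degree at most $d$ | $O(kd\log(2n/d))$ | $O(kd+d\log(2n/d))$ |

*The proofs are collected in the appendix.*

## 2 Fourier Transforms and Query Patterns

**Set functions.** Let $N=\{x_1,\dots,x_n\}$ and $M_i=\{x_1,\dots,x_i\}$. We write $A+x$ for $A\cup\{x\}$ and $A-x$ for $A\setminus\{x\}$. Sets are ordered by the value of $\sum_{x_i\in A}2^i$. In model 4 of Püschel and Wendler (2020), the Fourier transform $\hat s$ of $s:2^N\to\mathbb R$ is determined by
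$$s(A)=\sum_{B:\,A\cap B=\emptyset}\hat s(B).$$
Complementing $A$ gives the Möbius (AND) basis, which is their model 3 up to signs. All our results carry over to that basis.

**Patterns.** Let $\mathcal B=\operatorname{supp}(\hat s)$, $k=|\mathcal B|\ge1$, and $c=(\hat s(B))_{B\in\mathcal B}$. The *pattern* of $A$ is the vector $v_A\in\{0,1\}^{\mathcal B}$ that marks the sets disjoint from $A$. With $\odot$ the entrywise product,
$$s(A)=\langle v_A,c\rangle,\qquad v_{A\cup A'}=v_A\odot v_{A'}.\tag{1}$$

**Restrictions.** Let $\mathcal B_i=\{B\cap M_i:B\in\mathcal B\}$ and $w_i(C)=\sum_{B:\,B\cap M_i=C}c_B$, so that $w_n=\hat s$. Let $V_i\subseteq\mathbb R^{\mathcal B}$ consist of the vectors whose $B$-entry depends only on $B\cap M_i$. It contains $v_A$ for all $A\subseteq M_i$. The patterns of the sets $M_i\setminus C$, $C\in\mathcal B_i$, form a basis of $V_i$, because the inclusion matrix of $\mathcal B_i$ is unitriangular. For $A\subseteq M_{i-1}$ we have
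$$s(A+x_i)=\sum_{C\in\mathcal B_{i-1}:\,A\cap C=\emptyset}w_i(C),\qquad w_i(C+x_i)=w_{i-1}(C)-w_i(C).\tag{2}$$

Call $s$ *non-cancelling* if $\operatorname{supp}(w_i)=\mathcal B_i$ for all $i$. For such $s$, (2) determines $w_i$ from $w_{i-1}$ and the values $s(A+x_i)$, where $A$ ranges over any family of subsets of $M_{i-1}$ whose patterns form a basis of $V_{i-1}$. SSFT uses the triangular basis above and queries all these values. It thus learns every non-cancelling function with $1+\sum_{i<n}|\mathcal B_i|$ queries.

**Definition 1.** A set function $s$, or its coefficient vector $c$, is *generic* if $\langle a,c\rangle\ne0$ for every non-zero $a\in\mathbb Z^{\mathcal B}$ with $\|a\|_\infty\le H_k=(4k+4)^{k+1}$.

For each support, the non-generic vectors lie on finitely many hyperplanes. For generic $c$, distinct vectors $u\in\{0,1\}^{\mathcal B}$ give distinct *partial sums* $\langle u,c\rangle$. We call $u$ the pattern of that sum. In particular, generic functions are non-cancelling.

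**Model of computation.** Queries return exact values. Real arithmetic, comparisons and rounding have unit cost.

**Example 1.** Let $n=4$, and put the coefficients $1,\sqrt2,\sqrt3$ on $\{x_3\}$, $\{x_1\}$ and $N$. Querying the four subsets of $M_2$ reveals the three coefficients, but not the rest of their frequencies. Next, $s(\{x_3\})=\sqrt2$ can only have the pattern $(0,1,0)$. This one query places $x_3$ in the first and third frequency, and one more handles $x_4$. We have used 6 queries, where SSFT uses 10.

## 3 Learning Generic Fourier-Sparse Set Functions

**Problem 1 (Almost-everywhere sparse FT).** Compute $\hat s$ from queries to $s$, for every support and for Lebesgue-almost every coefficient vector on that support.

### 3.1 Recovering Dependencies from Values

An *integer relation* for $z\in\mathbb R^p$ is a non-zero $a\in\mathbb Z^p$ with $\langle a,z\rangle=0$. We use the small integer relation algorithm, known as HJLS.

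**Theorem 1 (Håstad et al. 1989).** Given $z\in\mathbb R^p$ and $b\in\mathbb N$, one can compute with $O(p^3(p+b))$ operations either

1. an integer relation $a$ for $z$ with $\|a\|_2\le2^{p+b}$, or
2. a basis $g_1,\dots,g_p$ of $\mathbb Z^p$ such that, for each $j$, the component $g_j^*$ of $g_j$ orthogonal to $z,g_1,\dots,g_{j-1}$ has length at most $2^{-b}$.

In the second case, every relation $a$ has $\|a\|_2\ge2^b$. Indeed, the first $j$ with $\langle a,g_j\rangle\neq0$ satisfies $1\le|\langle a,g_j\rangle|=|\langle a,g_j^*\rangle|$.

**Lemma 1 (Test).** Let $u_0,\dots,u_r\in\{0,1\}^{\mathcal B}$, where $r\ge1$ and $u_1,\dots,u_r$ are linearly independent. There is a procedure that sees only the numbers $\langle u_j,c\rangle$, uses $O(k^4\log2k)$ operations, and has the following properties.

- (a) For every $c$, it reports "independent" only if $u_0\notin\operatorname{span}(u_1,\dots,u_r)$.
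- (b) If $c$ is generic and it does not report "independent", it returns the expansion of $u_0$ in $u_1,\dots,u_r$.

**Lemma 2 (Decode).** Let $c$ be generic, and let $w\in\mathbb R^p$ list the sums of $c$ over the classes of a partition of $\mathcal B$. After preprocessing $w$ with $O(k^4)$ operations, $O(k)$ operations suffice to decide whether a given number equals $\langle u,w\rangle$ for some $u\in\{0,1\}^p$, and to find this unique $u$.

### 3.2 Sparse FT from Integer Relations

A *down-set* is a non-empty family $\Delta\subseteq2^N$ that is closed under taking subsets. Define
$$\Gamma(\Delta)=\{A\subseteq N: A-y\in\Delta\text{ for all }y\in A\},\qquad Q(n,k)=\max_{\Delta\text{ down-set},\ |\Delta|=k}|\Gamma(\Delta)|.$$
Thus $\Gamma(\Delta)$ consists of $\Delta$ and the minimal sets outside it. Adding such a minimal set to $\Delta$ shows that $Q$ is non-decreasing in $k$.

**Algorithm.** RSFT (relation-based sparse Fourier transform) greedily collects a down-set with independent patterns. If $v_A$ depends on earlier patterns, then by (1) so does the pattern of every superset of $A$. None of these supersets is queried.

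> **RSFT**
>
> 1. Query $s(\emptyset)$. Set $w_0(\emptyset)=s(\emptyset)$ and $\Delta=\{\emptyset\}$.
> 2. For $i=1,\dots,n$, query $s(\{x_i\})$ and perform step 3 or step 4.
> 3. *Fast stage.* If Decode finds $\mathcal C\subseteq\operatorname{supp}(w_{i-1})$ with $s(\{x_i\})=\sum_{C\in\mathcal C}w_{i-1}(C)$, obtain $w_i$ from $w_{i-1}$ by adding $x_i$ to each frequency outside $\mathcal C$.
> 4. *Slow stage.* Otherwise, visit the sets $A=D+x_i$, for $D\in\Delta\cap2^{M_{i-1}}$, in increasing order.
>    - If $A\in\Gamma(\Delta)$, query $s(A)$ unless it is known, and run Test against $(s(E))_{E\in\Delta}$. Add $A$ to $\Delta$ if the report is "independent". Otherwise store the expansion of $v_A$.
>    - If $A\notin\Gamma(\Delta)$, deduce $s(A)$ from the stored expansions, using recursion (3) in Appendix B.
>
>    Then solve (2) for $w_i$.
> 5. Return $w_n$.

On a non-generic input some step may be impossible, for example because a system is singular. The algorithm then aborts.

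**Theorem 2.** RSFT computes the Fourier transform of every generic $k$-Fourier-sparse set function with at most $Q(n,k)$ queries and $O(nk+k^6\log2k)$ operations.

**Optimality.** Say that a measurable, adaptive, possibly randomized learner has *error $\varepsilon$* if, for each support and almost every coefficient vector, it is correct with probability at least $1-\varepsilon$.

**Theorem 3.** For all $1\le k\le2^n$ there is a support of size $k$ on which every learner with error $\varepsilon$ makes at least $(1-2\varepsilon)Q(n,k)$ expected queries, for a set of coefficient vectors of positive measure. If the learner is promised sparsity at most $k$, where $k\ge2$, the same holds on a support of size $k-1$ with the bound $(1-2\varepsilon)Q(n,k-1)$.

Taking $\varepsilon=0$, the query complexity of Problem 1 is exactly $Q(n,k)$.

**Complexity.** Write $\binom n{\le t}=\sum_{j\le t}\binom nj$.

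**Theorem 4.** Let $1\le k\le2^n$, and let $t\ge1$ be the least integer with $\binom n{\le t}\ge k$.

- (a) $Q(n,k)\le n+1+\binom{k-1}2$, with equality if $k\le n+1$.
- (b) $Q(n,k)\le nk-k\log_2k+k$.
- (c) $\frac1{45}\left(\binom n{\le t}+k^{1+1/t}\right)\le Q(n,k)\le\binom n{\le t}+k^{1+1/t}$.

For $k\approx n^\alpha$ with fixed $\alpha>0$, the saving over SSFT is therefore a power of $n$ unless $\alpha$ is an integer. For integer $\alpha$, no algorithm saves more than a constant factor. The operation count improves on the $O(nk^2)$ of SSFT when $n\gg k^4\log k$, and is larger for smaller $n$.

**Coverage functions.** A coverage function on a universe of $m$ weighted points has $k\le m+1$, but it is not generic because $s(\emptyset)=0$. Adding a Gaussian constant to $s$ changes only $\hat s(\emptyset)$. The other coefficients are, up to sign, sums of disjoint groups of weights. For almost all weights, $n+1+\binom m2$ queries therefore suffice with probability one.

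### 3.3 Handling Non-Generic Coefficients

Some strengthening of non-cancellation is unavoidable in Theorem 2. If all coefficients equal 1, a query has at most $k+1$ possible answers. A deterministic learner then needs $\log\binom{2^n}k/\log(k+1)$ queries, which can far exceed $Q(n,k)$.

**Solution.** Genericity can be certified from the answers already received. If certification fails, we fall back on (2) and choose the bases so that every earlier query is reused. We call the result RSFT+.

**Theorem 5.** Given $K\ge k$, RSFT+ computes the Fourier transform of every non-cancelling $s$ with $\operatorname{poly}(n,K)$ operations, and with no more queries than SSFT makes on $s$. If $K=k$, it makes at most $Q(n,k)$ queries for almost every coefficient vector.

### 3.4 Sparse FT with Low Degree

The *degree* of $s$ is $\max_{B\in\mathcal B}|B|$. FASMT runs a group testing procedure for each frequency. Once the coefficient values are known, however, Lemma 1 turns one query into a group test on all $k$ frequencies at once. The main work is to find these values with $O(kd)$ queries, regardless of $n$.

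**Theorem 6.** There is a randomized algorithm that, given $k$ and $1\le d\le n$, makes
$$O\big(kd+d\log(2n/d)\big)$$
queries and $\operatorname{poly}(n,k)$ operations. For every generic $s$ of sparsity at most $k$ and degree at most $d$, it returns $\hat s$ with probability at least $0.9$.

The bound is optimal up to a constant factor when $d=O(1)$ and when $k=\Theta(d)$, assuming $k\le\binom n{\le d}$ (Appendix E).

## 4 Related Work

**Fourier-sparse learning.** The closest work is that of Wendler et al. (2021), whose recursion (2) we keep. It extends the coverage function algorithm of Chakrabarty and Huang (2012). Kang et al. (2024) connected the problem to group testing and obtained $O(kd\log n)$ queries for random supports. Erginbas et al. (2026) handle arbitrary supports when no non-empty subset of the coefficients sums to zero. Their FASMT is deterministic and makes a weaker assumption than Theorem 6. They also prove a worst-case lower bound of $\Omega(kd\log(n/d)/\log k)$, and Theorem 6 shows that it can be undercut outside a null set. For constant degree and arbitrary weights, Bshouty and Mazzawi (2010) need $O(k\log n/\log k)$ queries. Our bound for constant degree and generic weights is $O(k+\log n)$. Hashing and group testing are standard in this area; see also Amrollahi et al. (2019).

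**Lattice methods.** Decoding subset sums by lattice reduction goes back to Lagarias and Odlyzko (1985). Gamarnik and Zadik (2018) used it to recover a discrete vector from one generic measurement. The closest precedent for Lemma 1 is due to Connelly, Gortler and Theran (2020), who recover the cycle space of a graph from integer relations among random edge lengths.

**Standard monomials and borders.** The greedy down-set is that of the Buchberger–Möller algorithm (Möller and Buchberger 1982), and (3) is the normal form recursion of Faugère et al. (1993). Those algorithms are given the points or their ideal, whereas here both are hidden. In pattern mining, Mannila and Toivonen (1997) showed that the border of a down-set governs the cost of levelwise search and yields lower bounds. Geerts, Goethals and Van den Bussche (2005) bounded the number of candidates by shadow inequalities, as we do in Theorem 4(c).

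## 5 Conclusion

We determined the exact query complexity of learning Fourier-sparse set functions outside a null set, and improved the bound for low degree. The results are theoretical, and we report no experiments. They rely on high precision and give no guarantee under noise of practical size. Irrational values are not needed: by a union bound, independent uniform coefficients from $\{1,\dots,2^\beta\}$ are generic with probability at least $1-(2H_k+1)^k2^{-\beta}$, so $O(k^2\log 2k)$ bits suffice. The trade-off between precision and queries remains open, as does the optimal bound for general $k$ and $d$.

# Appendix

## A Integer Relations

**Proof of Lemma 1.** Let $p=r+1\le k+1$ and $z_j=\langle u_j,c\rangle$. Apply Theorem 1 with $p^{p/2}<2^b\le2p^{p/2}$, and report "independent" if it returns a basis.

Suppose $u_0$ lies in the span of the other vectors. Cramer's rule gives a non-zero integer vector $a$ with $\sum_j a_ju_j=0$ whose entries are, up to sign, $r\times r$ minors of a 0/1 matrix. By Hadamard's inequality, $\|a\|_2\le\sqrt p\,r^{r/2}<2^b$. Since $a$ is a relation for $z$, no basis can be returned. This proves (a).

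Suppose a relation $a$ is returned. The integer vector $\sum_j a_ju_j$ is orthogonal to $c$, and its entries are bounded in absolute value by
$$\|a\|_1\le\sqrt p\,2^{p+1}p^{p/2}\le(4p)^p\le H_k.$$
For generic $c$ this vector must vanish. Independence of $u_1,\dots,u_r$ forces $a_0\neq0$, so $u_0=-\sum_{j\ge1}(a_j/a_0)u_j$. ∎

**Proof of Lemma 2.** Apply Theorem 1 to $w$ with $4p^2\le2^b<8p^2$. A returned relation would give a relation for $c$ with entries at most $8p^22^p\le H_k$ in absolute value. Hence we obtain a basis.

Size-reduce this basis: subtract integer multiples of earlier vectors until all Gram–Schmidt coefficients along the non-zero $g_l^*$ have absolute value at most $1/2$. Each basis vector is then within distance $\sqrt p\,2^{-b}$ of the line $\mathbb Rw$.

The basis matrix is invertible modulo 2. So for each $j$ we can find a sum $h_j$ of distinct basis vectors that is congruent to the $j$-th unit vector modulo 2. Let $\tau_jw$ be the orthogonal projection of $h_j$ onto $\mathbb Rw$. For every $u\in\{0,1\}^p$,
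$$|\langle u,h_j\rangle-\tau_j\langle u,w\rangle|\le\sqrt p\cdot p\sqrt p\,2^{-b}\le1/4.$$
Thus $u_j$ is the parity of the integer nearest to $\tau_j\langle u,w\rangle$. Given a number $z$, compute these $p$ parities from $\tau_jz$, and check whether the resulting $u$ satisfies $\langle u,w\rangle=z$. ∎

## B RSFT: Correctness and Complexity

**Proof of Theorem 2.** Let $\Delta^*$ consist of the sets $A$ with $v_A\notin\operatorname{span}\{v_E:E<A\}$. Since $2^{M_i}$ is an initial segment of the order, the patterns of $\Delta^*\cap2^{M_i}$ form a basis of $V_i$. In particular, $|\Delta^*|=k$. Expansions below are taken in the basis $(v_E)_{E\in\Delta^*}$.

Suppose $y\in A$ and $A-y\notin\Delta^*$. Then $v_{A-y}=\sum_E\alpha_Ev_E$, summed over $E\in\Delta^*$ with $E<A-y$. Multiplying by $v_{\{y\}}$ gives
$$v_A=\sum_E\alpha_E\,v_{E+y},\qquad\text{where each }E+y<A.\tag{3}$$
Hence $A\notin\Delta^*$. This shows that $\Delta^*$ is a down-set.

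We prove by induction that $w_i$ is computed correctly, and that $\Delta$ always equals the part of $\Delta^*$ preceding the current set.

*Fast stages.* By genericity, $s(\{x_i\})$ is a subset sum of $w_{i-1}$ exactly when $v_{\{x_i\}}\in V_{i-1}$, that is, when $\{x_i\}\notin\Delta^*$. In that case no member of $\Delta^*$ contains $x_i$. Moreover, $\mathcal C$ lists exactly the classes whose frequencies avoid $x_i$. So step 3 is correct.

*Slow stages.* Here $\{x_i\}\in\Delta^*$. Since $\Delta^*$ is a down-set, each of its members with largest element $x_i$ is visited and lies in $\Gamma(\Delta)$ at that time. Test classifies every queried set correctly, which maintains the claim about $\Delta$.

To deduce the missing values, consider
$$T=\{D+x: D\in\Delta^*,\ \{x\}\in\Delta^*\}.$$
This family has at most $k^2$ members and contains every visited set. We claim that when $A$ is visited, the expansion of $v_{A'}$ can be computed for every $A'=D+x\in T$ with $A'\le A$.

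If $A'\in\Gamma(\Delta^*)$, then $A'$ has been queried and its expansion is known. Otherwise $A'-y\notin\Delta^*$ for some $y\in A'$. In this case $x\notin D$ and $y\ne x$, so $y\in D$ and $\{y\}\in\Delta^*$. The set $A'-y=(D-y)+x$ and all sets $E+y$ in (3) then belong to $T$ and precede $A'$. Recursion proves the claim.

The expansion of $v_A$ gives $s(A)$ by (1). We therefore know $s(D+x_i)$ for a family of sets $D$ whose patterns form a basis of $V_{i-1}$, and (2) yields $w_i$.

*Cost.* The queried sets are those of $\Gamma(\Delta^*)$, so there are at most $Q(n,k)$ of them. A fast stage takes $O(k)$ operations and leaves the list of coefficient values unchanged, so Decode needs no new preprocessing.

Each slow stage enlarges $\Delta$, so there are fewer than $k$ of them. Each uses at most $k$ calls to Test, one linear solve and one preprocessing, for $O(k^5\log2k)$ operations. If expansions are stored, (3) is evaluated at most $k^2$ times overall, with $O(k^2)$ arithmetic operations each. ∎

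## C Optimality

**Proof of Theorem 3.** For a down-set $\Delta$, consider the support $\{N\setminus D:D\in\Delta\}$. Then
$$s(A)=\sum_{D\in\Delta:\,D\supseteq A}\hat s(N\setminus D).$$
This is a unitriangular bijection from coefficient vectors to functions that vanish outside $\Delta$. Let $\mu_\Delta$ be the law under which the values $s(D)$, $D\in\Delta$, are independent standard Gaussians and all other values are zero. Under $\mu_\Delta$ the coefficient vector has a density, so the learner errs with probability at most $\varepsilon$.

Fix $A\in\Gamma(\Delta)$. Draw $s\sim\mu_\Delta$, and obtain $s'$ by replacing the single value $s(A)$ with a fresh Gaussian. The family $\Delta\cup\{A\}$ is a down-set, $s'\sim\mu_{\Delta\cup\{A\}}$, and $s'\ne s$ almost surely.

Run the learner on $s$ and $s'$ with the same random choices. If it does not query $A$ on $s$, the two runs coincide and one of them errs. So it queries $A$ on $s$ with probability at least $1-2\varepsilon$.

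Summing over $A$ gives at least $(1-2\varepsilon)|\Gamma(\Delta)|$ expected queries under $\mu_\Delta$, and hence on a set of positive measure. Choose $\Delta$ attaining $Q(n,k)$. Under the promise, choose $\Delta$ attaining $Q(n,k-1)$, so that both $s$ and $s'$ are admissible. ∎

**Proof of Theorem 4.** Let $\Delta$ be a down-set of size $k$, and let $\Gamma=\Gamma(\Delta)$.

(a) A set $A\in\Gamma$ with $|A|\ge2$ is the union of $A-\min A$ and $A-\max A$, which are distinct non-empty members of $\Delta$. There are thus at most $\binom{k-1}2$ such sets, in addition to $n+1$ smaller ones. Equality holds when $\Delta$ consists of $\emptyset$ and $k-1$ singletons.

(b) At most $\min(2^{i-1},k)$ members of $\Gamma$ have largest element $x_i$. Write $k=2^{l+\theta}$ with an integer $0\le l<n$ and $0\le\theta\le1$. Then
$$|\Gamma|\le2^{l+1}+(n-l-1)k=nk-k\log_2k+k(2^{1-\theta}+\theta-1).$$
The last bracket is at most 1 by convexity.

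(c) Let $\Delta_j$ and $\Gamma_j$ denote the members of size $j$. Write the members of $\Gamma_{j+1}$ as increasing tuples. Deleting any one coordinate maps them into $\Delta_j$. The Loomis–Whitney inequality states that, for finite $F\subset\mathbb Z^{j+1}$, the number $|F|^j$ is at most the product of the sizes of these $j+1$ projections. For $j\ge t$ it gives
$$|\Gamma_{j+1}|\le|\Delta_j|^{1+1/j}\le|\Delta_j|\,k^{1/t}.$$
Summing over $j\ge t$ and adding all sets of size at most $t$ proves the upper bound.

For the lower bound, the sets of size at most $t-1$ form a down-set with at most $k$ members. Hence $Q(n,k)\ge\binom n{\le t}$.

Next let $m\le n$ be maximal with $L=\binom m{\le t}\le k$. If $m=n$, then $L=k$. Otherwise $k<\binom{m+1}{\le t}\le2L$. In both cases $L\ge k/2$. The subsets of $M_m$ of size at most $t$ show that $Q(n,k)\ge\binom m{\le t+1}\ge L$.

If $m\ge t$, then $\binom m{j+1}\ge\binom mj\frac{m-t}{t+1}$ for $j\le t$, so also $Q(n,k)\ge L\frac{m-t}{t+1}$. Averaging the two bounds and using $L\le(em/t)^t$ gives
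$$Q(n,k)\ge L\,\frac{m+1}{2(t+1)}\ge\frac{Lm}{4t}\ge\frac{L^{1+1/t}}{4e}.$$
If $m<t$, then $L^{1/t}\le2$ and the same conclusion follows from $Q(n,k)\ge L$. Therefore $Q(n,k)\ge k^{1+1/t}/(16e)$. Since $16e+1<45$, the claim follows. ∎

## D RSFT+: Certification and Fallback

**Proof of Theorem 5.** First run RSFT until it finishes or aborts. On any input, its family $\Delta$ is a down-set, and its patterns are independent by Lemma 1(a). Every non-empty query has the form $D+x_i$ with $D\in\Delta\cap2^{M_{i-1}}$.

*Certification.* Suppose RSFT finishes with $|\Delta|=K$. Then $k=K$, and $z=(s(D))_{D\in\Delta}$ equals $Pc$ for an invertible 0/1 matrix $P$. Apply Theorem 1 to $z$ with the least $b$ such that $2^b>K\cdot K!\,H_K$. Accept the output of RSFT if a basis is returned.

If $c$ had a relation $a$ with $\|a\|_\infty\le H_K$, then $\operatorname{adj}(P)^{\mathsf T}a$ would be a relation for $z$ of length at most $K\cdot K!\,H_K$. So acceptance implies that $c$ is generic and that the output is correct.

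Conversely, suppose $K=k$ and the entries of $c$ are linearly independent over $\mathbb Q$, as holds almost everywhere. Then RSFT finishes with $|\Delta|=K$ and $z$ has no relation, so we accept.

*Fallback.* If we do not accept, recompute $w_1,\dots,w_n$ by (2). At stage $i$ we know $\mathcal B_{i-1}$, because $s$ is non-cancelling. We can therefore compute the patterns of subsets of $M_{i-1}$, up to repeated coordinates.

Extend $\Delta\cap2^{M_{i-1}}$ by sets of the form $M_{i-1}\setminus C$, $C\in\mathcal B_{i-1}$, until the patterns form a basis of $V_{i-1}$. Query $A+x_i$ for each $A$ in the extended family. Together with $\emptyset$, these sets include all earlier queries. The total is thus $1+\sum_{i<n}|\mathcal B_i|$, as for SSFT. ∎

## E Low-Degree Set Functions

We prove Theorem 6. Here $k$ is the given upper bound on the sparsity.

**Hashing.** Let $\ell=\lceil\log_2(10k^2)\rceil$. Give each element an independent uniform label in $\{1,\dots,d\}\times\{0,1\}^\ell$. A *block* of level $j$ is a prefix in $\{1,\dots,d\}\times\{0,1\}^j$. In a query, it stands for all elements with that prefix. Each block below level $\ell$ has two *halves* on the next level.

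The *edge* of $B\in\mathcal B$ on level $j$ is the set $E$ of blocks that meet $B$. We say that $B$ lies *over* $E$. An edge has at most $d$ blocks, and its weight $w_E$ is the sum of the coefficients over it. Its $\kappa_E$ *children* are the next-level edges of the frequencies over it. It *splits* if $\kappa_E\ge2$. Summing over all levels,
$$\sum_E(\kappa_E-1)<k,\qquad\sum_{E\text{ splits}}\kappa_E<2k.\tag{4}$$

Let $s_E(R)$ be the sum of $c_B$ over those $B$ that lie over $E$ and avoid $R$. Viewed as a set function on the at most $2d$ halves of the blocks of $E$, it is non-cancelling and $\kappa_E$-sparse. Its transform lists the children of $E$ and their weights.

SSFT, applied to the $d$ blocks of level 0, finds the edges and weights of that level with at most $1+kd$ queries. We now show how to pass from a known level to the next.

**Probes and repairs.** For each edge $E$ we keep a list, initially $(w_E)$, of partial sums of coefficients over $E$. Their patterns are independent and constant on each child, so the list has at most $\kappa_E$ entries.

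Fix a set $R$ of halves. Call $E$ *new* if the pattern of $s_E(R)$ is outside the span of the patterns in its list. To *repair* a new edge is to append $s_E(R)$ to its list. By (4), there are fewer than $k$ repairs in the whole algorithm.

For a set $X$ of blocks, let $X^c$ denote the elements outside these blocks. A *probe* of $X$ is the query
$$s(R\cup X^c)=\sum_{E\subseteq X}s_E(R).$$
Call $X$ *positive* if it contains a new edge. Patterns belonging to different edges have disjoint supports. So Test, run against the union of all lists, decides whether $X$ is positive. If it is not, grouping the returned expansion by edges gives every $s_E(R)$ with $E\subseteq X$.

**Direct evaluation.** Let $|X|\le2d$. If $X$ is positive, go through its blocks and delete each one whose removal leaves the set positive. The result is a minimal positive set. It is therefore a new edge $E$ that contains no other new edge.

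The probes of $E-g$, for $g\in E$, give $s_{E'}(R)$ for all edges $E'\subsetneq E$. Subtracting these values from the probe of $E$ gives $s_E(R)$, and we repair $E$. Repeat until $X$ is not positive.

This finds all $s_E(R)$ with $E\subseteq X$, using one query plus $O(d)$ per repair. In particular, taking $X=E$ evaluates a single $s_E(R)$ at this cost.

**Lemma 3 (Joint evaluation).** Given priorities $\pi(E)\in(0,1]$, the values $s_E(R)$ for all edges of the current level can be found with
$$O\Big(1+\sum_E\pi(E)+\sum_{E\text{ new}}\big(d+\log(1/\pi(E))\big)\Big)$$
queries.

*Proof.* We define a procedure $\mathrm{Clean}(X,J)$ that repairs all new edges in $X$. Here $J$ is a family of edges contained in $X$ that includes all the new ones. Write $J[Y]=\{E\in J:E\subseteq Y\}$ and $\pi(J)=\sum_{E\in J}\pi(E)$.

If $|X|\le2d$, use direct evaluation. Otherwise probe $X$, and return if it is not positive. In the remaining case the call *branches*. Without queries, find an inclusion-minimal $Y\subseteq X$ with $\pi(J[Y])>\pi(J)/2$.

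- If $|Y|\le2d$, let $X'=Y$.
- Otherwise, since edges have at most $d$ blocks, the edges through some $g\in Y$ carry less than half of $\pi(J[Y])$. Let $X'=Y-g$. By the choice of $g$ and the minimality of $Y$, we have $\pi(J)/4<\pi(J[X'])\le\pi(J)/2$.

Call $\mathrm{Clean}(X',J[X'])$ and then $\mathrm{Clean}(X,J\setminus J[X'])$. Both calls satisfy the requirement on $J$. If either of them branches, its total priority is at most $\frac34\pi(J)$.

Start with all blocks and all edges, and finish with one probe of all blocks. Apart from $O(d)$ queries per repair, each call makes one query. It remains to count the branching calls.

For an integer $a\ge0$, no branching call with $(4/3)^a\le\pi(J)<(4/3)^{a+1}$ descends from another such call. Their families $J$ are therefore disjoint. Summing over $a$, at most $4\sum_E\pi(E)$ branching calls have $\pi(J)\ge1$.

Every other branching call has a new edge $E\in J$, so $\pi(E)\le\pi(J)<1$. The calls whose family contains a given $E$ lie on one path of the recursion. At most $1+\log_{4/3}(1/\pi(E))$ of them are of this kind. ∎

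**Algorithm for one level.** The *age* of an edge is 1 if it is on level 0 or its parent splits. Otherwise it is the parent's age plus 1. To *expand* a splitting edge $E$ is to run SSFT on $s_E$ by direct evaluations, and then replace its list by the weights of its children. An expanded edge is never new again.

Let $m=\lceil8d\ln2k\rceil$. Draw $R_1,\dots,R_m$, including each half independently with probability $1/(4d)$. For a half $h$ of a block of $E$, say that $R_i$ *isolates* $(E,h)$ if $h$ is the only such half in $R_i$. In that case $s_E(R_i)=s_E(\{h\})$. Isolation has probability at least $\frac1{4d}(1-\frac1{4d})^{2d}\ge\frac1{8d}$.

1. For $i=1,\dots,m$, apply Lemma 3 to $R_i$ with $\pi(E)=(i\cdot\operatorname{age}(E))^{-2}$. After each application, expand every unexpanded $E$ with $s_E(R_i)\notin\{0,w_E\}$.
2. Evaluate $s_E(\{h\})$ directly for every pair $(E,h)$ that was never isolated.
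3. By genericity, $E$ splits exactly when some $s_E(\{h\})\notin\{0,w_E\}$. Expand the remaining splitting edges. Every other edge has the single child $\{h:s_E(\{h\})=0\}$, of weight $w_E$.

These steps always determine the next level correctly.

**Complexity.** We sum over all levels. By (4), repairs and expansions cost $O(kd)$ queries. Step 2 makes at most $2kd\,e^{-m/(8d)}\le d$ expected evaluations per level. Together with the constant term of Lemma 3, this contributes $O(\ell m)=O(d\log^22k)=O(kd)$.

Partition the edges into *chains*, which are maximal parent-to-child paths along which the family of frequencies over the edge does not change. These families are distinct and laminar. So there are at most $2k$ chains, and fewer than $k$ of them carry two or more frequencies. The ages along a chain are $1,2,\dots$. Hence the sum of all priorities used is at most $2k(\sum_{a\ge1}a^{-2})^2\le8k$.

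It remains to bound the logarithmic terms. An edge $E$ can be new in an application of Lemma 3 only if it splits, and only at the first index $i_E$ with $s_E(R_{i_E})\notin\{0,w_E\}$. For the analysis, extend the sequence $R_i$ indefinitely. The contribution of $E$ is $O(i_E+\operatorname{age}(E))$.

A splitting edge has a half $h$ that meets some but not all frequencies over it. The index $i_E$ is at most the first index that isolates $(E,h)$. Conditionally on the labels, $\mathbb E[i_E]\le8d$. The indices thus contribute $O(kd)$ in expectation.

A splitting edge is also the last edge of a chain that carries at least two frequencies. Condition on the labels up to the level where such a chain begins, and choose frequencies $B,B'$ in it with an element $x\in B\setminus B'$. The chain can have more than $a$ edges only if the next $a$ label bits of $x$ agree with those of some element of $B'$. This has probability at most $d2^{-a}$, so the conditional expected length is at most $2d$. Fewer than $k$ such chains ever begin. The ages therefore also contribute $O(kd)$ in expectation.

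We thus reach level $\ell$ with $O(kd)$ expected queries.

**Recovering the frequencies.** Two distinct frequencies share an edge on level $\ell$ with probability at most $d/(d2^\ell)$. With probability at least $19/20$, no two do. The weights on level $\ell$ are then the individual coefficients, and Test recovers the full pattern $v_A$ from any single query $s(A)$.

Query $\lceil4d\ln(2n/d)\rceil$ random sets, each containing every element independently with probability $1/(2d)$. For each frequency $B$, let $U_B$ consist of the elements that lie in none of the sampled sets disjoint from $B$. Then $B\subseteq U_B$.

One sample excludes a given $x\notin B$ with probability at least $\frac1{2d}(1-\frac1{2d})^d\ge\frac1{4d}$. Hence $\mathbb E|U_B|\le d+d/2$. Querying all singletons in $\bigcup_BU_B$ determines every frequency and takes at most $2kd$ expected queries.

Counting only runs without a collision on level $\ell$, the expected number of queries is at most $q=C(kd+d\log(2n/d))$ for an absolute constant $C$. Stop the algorithm after $20q$ queries. By Markov's inequality, the total failure probability is at most $1/20+1/20$. There are $O(dk^2)$ blocks, and every step takes polynomially many operations. This proves Theorem 6. ∎

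**Tightness.** Three lower bounds apply to any learner with the guarantee of Theorem 6.

- For a single known coefficient, every answer takes one of two values. So $\Omega(\log\binom n{\le d})=\Omega(d\log(2n/d))$ queries are needed.
- Even on a known support of size $k$, fewer than $k$ queries leave a line of consistent coefficient vectors. For fixed random choices there are finitely many query sequences, so by Fubini's theorem the learner is correct only on a null set. Hence $k$ queries are needed.
- Theorems 3 and 4(a), applied to frequencies contained in $M_d$, give $\Omega(\min(k,d)^2)$.

Together these match Theorem 6 when $d=O(1)$ or $k=\Theta(d)$.
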